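# A sharp convexity threshold for the sparse perturbation in stochastic combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual algorithm of Bouvier, Prunet, Leclère and Parmentier trains a policy by alternating minimization of a surrogate cost. It converges globally when the Jensen gap of its regularizer is convex, and its authors leave open whether this holds on the simplex for their sparse perturbation. We settle the question for Gaussian noise. The gap is convex when there are two or three feasible decisions, and never when there are four or more, wherever the decisions lie in space. The algorithm has the same threshold. In the non-contextual setting, its worst-case optimality gap after $t$ iterations is of order exactly $1/t$ with at most three decisions. With four or more it does not tend to zero, and an open set of data sets has attracting non-global minima. The positive result follows from a sum-of-squares formula for the cross-curvature of the Gaussian perturbed maximum over a triangle. The negative result follows from a limit in which one decision becomes rare.

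## 1 Introduction

A planner must pick a decision from a finite set $\mathcal Y\subset\mathbb R^d$ before its cost is revealed. She has a *data set* $\gamma_1,\dots,\gamma_N\in\mathbb R^{\mathcal Y}$, which lists the cost of each decision in $N$ past scenarios. Bouvier et al. (2025) give an algorithm that turns such data into a randomized policy using only a single-scenario solver. For linear models, they prove that the exact iterates either converge to a stationary point of a surrogate cost or escape to infinity. We determine the sets $\mathcal Y$ for which this guarantee can be improved to global optimality.

**Assumption 1.** The set $\mathcal Y$ has $n\ge2$ elements and is the vertex set of $\mathcal C=\operatorname{conv}(\mathcal Y)$.

**Assumption 2.** The perturbation $Z$ is a standard Gaussian vector. The problem is non-contextual: all scenarios share one parameter $\theta\in\mathbb R^d$.

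The non-contextual problem is the simplest linear model, so our negative results also limit any guarantee for the contextual problem.

**Policies based on a perturbed maximum.** Let $Y$ be the matrix with columns $y\in\mathcal Y$, and let $\Delta$ be the set of probability vectors on $\mathcal Y$. For $\varepsilon>0$ and $s\in\mathbb R^{\mathcal Y}$, set
$$F_{\varepsilon,\Delta}(s)=\mathbb E\max_{y\in\mathcal Y}\{s_y+\varepsilon\langle Z,y\rangle\}.$$
Its gradient $p(s)$ is the law of the maximizer, and the policy with parameter $\theta$ is $p(Y^\top\theta)$. The *sparse perturbation* regularizer is the conjugate $\Omega_\Delta=F_{\varepsilon,\Delta}^*$. It induces the regularizer $\Omega_{\mathcal C}(\mu)=\min\{\Omega_\Delta(q):Yq=\mu\}$ on $\mathcal C$.

**Surrogate and alternating minimization.** Let $\kappa>0$. Once its auxiliary variables are minimized out, the surrogate of Bouvier et al. is
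$$S(\theta)=\kappa F_{\varepsilon,\Delta}(Y^\top\theta)-\frac\kappa N\sum_{i=1}^NF_{\varepsilon,\Delta}\Big(Y^\top\theta-\frac{\gamma_i}\kappa\Big).\tag{1}$$
One decomposition step followed by one coordination step defines $\theta^{(t+1)}$ by
$$Yp\big(Y^\top\theta^{(t+1)}\big)=\frac1N\sum_{i=1}^NYp\Big(Y^\top\theta^{(t)}-\frac{\gamma_i}\kappa\Big).\tag{2}$$

**The Jensen gap.** Bouvier et al. (2025, Section 2.4) identify (2) with a Bregman proximal point method. Its objective is convex for all data as soon as the *cross Jensen gap*
$$J_N(q_1,\dots,q_N)=\frac1N\sum_{i=1}^N\Omega_\Delta(q_i)-\Omega_{\mathcal C}\Big(\frac1N\sum_{i=1}^NYq_i\Big)$$
is convex on $\Delta^N$. They describe a non-convex instance on a square. In the non-structured case $Y=I$, they reduce the question to joint convexity of the Bregman divergence of $\Omega_\Delta$. They note that this holds for the negentropy and the squared norm, and state it as an open question for the sparse perturbation.

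**Related works.** Convexity of Jensen gaps was studied by Burbea and Rao (1982). Bauschke and Borwein (2001) characterize jointly convex Bregman divergences by matrix concavity of the inverse Hessian. The difficulty here is to test this criterion, because the regularizers obtained by perturbation (Berthet et al., 2020) are in general neither separable nor explicit. Vivier-Ardisson et al. (2026) prove that the sparse perturbation is strictly convex up to the boundary, which does not decide joint convexity.

The closest geometric result is due to Milman and Neeman (2022). When $Y=I$, the regions where each decision wins form their model Gaussian cluster. They show that its total perimeter is a concave function of the volumes of its cells, for every $n$. In our terms, the *trace* of the inverse Hessian is concave. The open question concerns the whole matrix.

The fourth-order quantity that we compute is the tensor of Ma, Trudinger and Wang (2005), called cross-curvature by Kim and McCann (2010), for a cost of the form $\Psi(x-x')$. Khan and Zhang (2020) study such costs, including log-sum-exp. Léger and Aubin-Frankowski (2023) connect cross-curvature with the five-point property of Csiszár and Tusnády (1984) and with rates for alternating minimization. Once convexity is established, our upper bound on the rate is the usual three-point argument of Chen and Teboulle (1993).

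**Contributions and outline.**

1. We prove that $J_N$ is convex if and only if $n\le3$. This answers the open question for Gaussian noise.
2. We determine, for every $\mathcal Y$, the worst-case optimality gap of (2) up to a factor that depends only on $\mathcal Y$.
3. For every $\mathcal Y$ with $n\ge4$, simplices included, we obtain attracting non-global minima. We also show that no continuous initialization rule gives global convergence.
4. We give a sum-of-squares formula for the cross-curvature on any triangle, and we decide when the perimeter of a single cell of the model Gaussian cluster is concave.

Section 2 states the results on the algorithm, Section 3 states the geometric results behind them, and Section 4 concludes. The proofs are in the appendices.

**General notations.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $g$ for the standard Gaussian density on $\mathbb R^d$. Translating $\mathcal Y$, or discarding directions orthogonal to it, changes neither the policies nor $S$ nor $J_N$. We therefore take $\mathcal C$ to be full-dimensional, and the case $Y=I$ becomes that of a regular simplex. The Gaussian width of $\mathcal Y$ is $W(\mathcal Y)=\mathbb E\max_y\langle Z,y\rangle$.

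## 2 Limits of the primal-dual algorithm

### 2.1 Convexity of the Jensen gap

**Theorem 1.** *Let $\varepsilon>0$ and $N\ge2$. The cross Jensen gap $J_N$ is convex if and only if $n\le3$. If $\mathcal C$ is a simplex, in particular if $Y=I$, the Bregman divergence of $\Omega_\Delta$ is jointly convex if and only if $n\le3$.*

The proof is assembled at the end of Section 3.

**Remark 1.** The threshold depends on the noise. For $Y=I$, independent Gumbel noise gives the negentropy, whose divergence is jointly convex for every $n$.

### 2.2 Non-global minima and worst-case optimality gap

Convexity of $J_N$ was introduced as a sufficient condition. The next result shows that it is also necessary for convergence on all data sets.

**Theorem 2.** *Let $n\ge4$ and $\kappa,\varepsilon>0$.*

1. *There are an integer $N$ and a non-empty open set of data sets of size $N$ with the following property. The surrogate $S$ has a non-global local minimizer with positive definite Hessian, and (2) converges to it from every nearby starting point.*
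2. *Suppose that, for each $N$, the starting point $\theta^{(0)}$ is a continuous function of the data set. Then some data set satisfies $\lim_tS(\theta^{(t)})>\inf S$.*

On a simplex every cost vector is the restriction of an affine function. The failure therefore occurs even with linear costs and a policy class that contains every distribution of full support.

Let $\mathcal E_t$ be the supremum of $S(\theta^{(t)})-\inf S$ over data sets of all sizes, when (2) starts from $\theta^{(0)}=0$.

**Theorem 3.** *There is a constant $\delta(\mathcal Y)>0$ such that, for all $\kappa,\varepsilon>0$ and $t\ge0$,*
$$\begin{aligned}
\frac{\delta(\mathcal Y)\,\kappa\varepsilon}{t+1}&\le\mathcal E_t\le\frac{W(\mathcal Y)\,\kappa\varepsilon}{t+1}&&\text{if }n\le3,\\
\delta(\mathcal Y)\,\kappa\varepsilon&\le\mathcal E_t\le W(\mathcal Y)\,\kappa\varepsilon&&\text{if }n\ge4.
\end{aligned}$$
*If $n\le3$, then $S(\theta^{(t)})\to\inf S$ from every starting point.*

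Theorems 2 and 3 are proved in Appendix D. The upper bound for $n\le3$ does not require the infimum to be attained. It thus covers the escape regime, where the convergence theorem of Bouvier et al. gives no rate.

**Remark 2.** Theorem 2 holds for every $\kappa$ and $\varepsilon$, with costs proportional to $\kappa\varepsilon$. Any guarantee of global convergence for small $\kappa$ must therefore depend on the data.

## 3 New results on the Gaussian perturbed maximum

The substitution $\theta=\varepsilon x$, $\gamma_i=\kappa\varepsilon c_i$ reduces (1) and (2) to the case $\kappa=\varepsilon=1$, up to a factor $\kappa\varepsilon$ in $S$. The gap $J_N$ is proportional to $\varepsilon$. From now on we set $\kappa=\varepsilon=1$ and write, for $c\in\mathbb R^{\mathcal Y}$,
$$h_c(x)=\max_{y}\{\langle x,y\rangle-c_y\},\qquad F_c(x)=\mathbb E\,h_c(x+Z),\qquad\Omega=\Omega_{\mathcal C}=F_0^*.$$
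With $\bar F=\frac1N\sum_iF_{c_i}$, equations (1) and (2) become
$$S=F_0-\bar F,\qquad\nabla F_0(x^{(t+1)})=\nabla\bar F(x^{(t)}).\tag{3}$$

### 3.1 Reduction to matrix concavity

Polytopes other than simplices are excluded for a reason unrelated to the noise.

**Proposition 4.** *Suppose that $\mathcal C$ is not a simplex. Then $J_N$ is not convex. This remains true for any closed convex regularizer with domain $\Delta$ that is strictly convex on $\operatorname{relint}\Delta$.*

If $\mathcal C$ is a simplex, then $q\mapsto Yq$ is an affine bijection and $\Omega_\Delta(q)=\Omega(Yq)$. We then view $J_N$ as a function on $\mathcal C^N$. Let $D$ be the Bregman divergence of $\Omega$, and define
$$M(\mu)=\big(\nabla^2\Omega(\mu)\big)^{-1}=\nabla^2F_0(x)\qquad\text{for }\mu=\nabla F_0(x).$$
We call $M$ *matrix-concave* if $\mu\mapsto v^\top M(\mu)v$ is concave for every $v$. The following criterion is essentially that of Bauschke and Borwein (2001).

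**Proposition 5.** *Let $\mathcal C$ be a simplex and $N\ge2$. The following are equivalent: (i) $J_N$ is convex; (ii) $M$ is matrix-concave; (iii) $D$ is jointly convex on $(\operatorname{int}\mathcal C)^2$.*

Both propositions are proved in Appendix A.

### 3.2 A sum-of-squares formula for triangles

Write $H=\nabla^2F_0(x)$ and $T_{vw}=\nabla\partial_v\partial_wF_0(x)$. Along a path with $\nabla F_0(x(\tau))=\mu+\tau Hw$, we have $\dot x(0)=w$ and $H\ddot x(0)=-T_{ww}$. Hence
$$-\frac{d^2}{d\tau^2}\Big|_{\tau=0}v^\top M(\mu+\tau Hw)\,v=T_{vv}^\top H^{-1}T_{ww}-\partial_v^2\partial_w^2F_0=:\mathfrak S(v,w).\tag{4}$$
This is the cross-curvature of the cost $F_0(x-x')$. The map $M$ is matrix-concave exactly when $\mathfrak S\ge0$.

Let $\mathcal C\subset\mathbb R^2$ be a triangle. Its edge $k\in\{1,2,3\}$ has length $\ell_k$, counterclockwise unit direction $e_k$ and outer unit normal $\nu_k$. Let $m_k>0$ and $\sigma_k^2>0$ be the mean and variance of $\mathcal N(\langle\nu_k,x\rangle,1)$ conditioned to be positive. Set
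$$\omega_k=\ell_k\,\varphi(\langle e_k,x\rangle)\,\Phi(\langle\nu_k,x\rangle),\qquad B=\sum_{k=1}^3\ell_km_k\,e_ke_k^\top\succ0.$$

**Theorem 6.** *For every triangle and all $x,v,w\in\mathbb R^2$,*
$$\mathfrak S(v,w)=\sum_{k=1}^3\omega_k\sigma_k^2\langle e_k,v\rangle^2\langle e_k,w\rangle^2+\frac{g(x)}{\operatorname{tr}B}\Big[(v^\top Bw)^2+\det B\,\langle v,w\rangle^2\Big].\tag{5}$$
*In particular, $\mathfrak S(v,w)>0$ whenever $v\neq0$ and $w\ne0$.*

The proof is in Appendix B.

### 3.3 Simplices with at least four vertices

For a simplex with vertices $y_1,\dots,y_n$, the vector $p(s)$ determines $s$ up to an additive constant. We can therefore regard
$$A_j=\partial p_j/\partial s_j$$
as a function of $p\in\operatorname{relint}\Delta$. Let $v_j$ be the gradient of the $j$-th barycentric coordinate. Moving $x$ along $v_j$ raises $s_j$ at unit speed relative to the other scores, so $A_j=v_j^\top Mv_j$.

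**Theorem 7.** *For every simplex with $n\ge4$ vertices, at least one of $A_1,\dots,A_n$ is not concave.*

The proof is in Appendix C. For $Y=I$, the quantity $\sqrt2A_j$ is the Gaussian perimeter of the cell where decision $j$ wins (Milman and Neeman, 2022, Lemma 2.1). Theorems 6 and 7, together with symmetry, give the following.

**Corollary 8.** *In the model Gaussian cluster with three cells, the perimeter of each cell is a concave function of the volumes. With four or more cells, this holds for no cell.*

*Proof of Theorem 1.* Proposition 4 treats non-simplices, all of which have $n\ge4$. For simplices we apply Proposition 5. If $n=2$, we may take $\mathcal Y=\{0,\ell\}$ with $\ell>0$. Then $\mu=\ell\Phi(x)$ and $M=\ell\varphi(x)$, so $dM/d\mu=-x$ is decreasing. Theorem 6 treats $n=3$, and Theorem 7 treats $n\ge4$. ∎

## 4 Conclusion and perspectives

With Gaussian noise, the stationarity guarantee of Bouvier et al. extends to global optimality for all non-contextual data exactly when there are at most three decisions. For larger sets, a global guarantee must restrict the costs or change the method. On a simplex one can restore convexity of the Jensen gap by using the negentropy. On any other polytope no strictly convex regularizer restores it.

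Our statements concern the exact scheme and the surrogate cost. For $n\ge4$ the constant $\delta(\mathcal Y)$ is not explicit, and on simplices it may be very small, because our proof finds non-concavity near the boundary. We make no claim that these minima are frequent in applications. The imitation warm start used in the experiments of Bouvier et al. is discontinuous in the data, so the second part of Theorem 2 does not cover it. Estimating $\delta(\mathcal Y)$ for large simplices is a natural next problem.

## References

- Bauschke, H. H. and J. M. Borwein (2001). Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*. Elsevier.
- Berthet, Q., M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach (2020). Learning with differentiable perturbed optimizers. *NeurIPS* 33.
- Bouvier, L., T. Prunet, V. Leclère and A. Parmentier (2025). Primal-dual algorithm for contextual stochastic combinatorial optimization. arXiv:2505.04757. Section numbers refer to the revised version.
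- Burbea, J. and C. R. Rao (1982). On the convexity of some divergence measures based on entropy functions. *IEEE Transactions on Information Theory* 28.
- Chen, G. and M. Teboulle (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 3.
- Csiszár, I. and G. Tusnády (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1.
- Khan, G. and J. Zhang (2020). The Kähler geometry of certain optimal transport problems. *Pure and Applied Analysis* 2. arXiv:1812.00032.
- Kim, Y.-H. and R. J. McCann (2010). Continuity, curvature, and the general covariance of optimal transportation. *Journal of the European Mathematical Society* 12.
- Léger, F. and P.-C. Aubin-Frankowski (2023). Gradient descent with a general cost. arXiv:2305.04917.
- Ma, X.-N., N. S. Trudinger and X.-J. Wang (2005). Regularity of potential functions of the optimal transportation problem. *Archive for Rational Mechanics and Analysis* 177.
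- Milman, E. and J. Neeman (2022). The Gaussian double-bubble and multi-bubble conjectures. *Annals of Mathematics* 195. Numbering refers to the first version of arXiv:1805.10961.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Vivier-Ardisson, G., L. Demonet, A. Parmentier and M. Blondel (2026). Regularized large neighborhood search. arXiv:2606.02294.

## Appendix A Background and proofs for Section 3.1

We use three sets of facts.

**(F1)** The regularizer $\Omega_\Delta$ has domain $\Delta$ and is strictly convex on its relative interior. Each $F_c$ is smooth, has a positive definite Hessian, and has its gradient in $\operatorname{int}\mathcal C$. The map $\nabla F_0$ is a diffeomorphism onto $\operatorname{int}\mathcal C$, with inverse $\nabla\Omega$ (Bouvier et al., 2025, Section 3.1 and Appendix C.3).

**(F2)** By definition, $F_{c+Y^\top a}(x)=F_c(x-a)$ and $\|F_c-F_{c'}\|_\infty\le\|c-c'\|_\infty$. If functions with a common linear growth bound converge almost everywhere, their convolutions with $g$ converge in $C^\infty_{\rm loc}$. This follows by differentiating $g$ and using dominated convergence.

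**(F3)** A closed convex function whose domain is a polytope is continuous on that polytope. A non-negative concave function on the relative interior of a polytope has a continuous concave extension to the polytope (Rockafellar, 1970, Theorems 10.2 and 10.3).

*Proof of Proposition 4.* The function $J_N(q,\dots,q)=\Omega_\Delta(q)-\Omega_{\mathcal C}(Yq)$ is non-negative. It vanishes at every Dirac mass, because only one distribution has a given vertex as its mean. If it were convex, it would vanish on all of $\Delta$, and $\Omega_\Delta(q)$ would depend only on $Yq$. Since $\mathcal Y$ is affinely dependent, $Yq$ is constant on some segment in $\operatorname{relint}\Delta$. This contradicts strict convexity. ∎

*Proof of Proposition 5.* (i)⇒(ii). Take interior points $\mu_i$ with mean $\bar\mu$, and set $\bar M=\frac1N\sum_iM(\mu_i)$. The second derivative of $J_N$ in the direction $(M(\mu_i)v)_i$ is
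$$v^\top\bar Mv-v^\top\bar M\,M(\bar\mu)^{-1}\bar Mv.$$
It is non-negative for all $v$, so $\bar M\preceq M(\bar\mu)$. Taking $\mu_2=\dots=\mu_N$ gives the concavity inequality with weight $1/N$. For a continuous function this implies concavity.

(ii)⇒(iii). The function
$$(u,\mu)\mapsto u^\top M(\mu)^{-1}u=\sup_v\{2\langle u,v\rangle-v^\top M(\mu)v\}$$
is convex. Hence so is $D(\mu+u,\mu)=\int_0^1(1-\tau)\,u^\top M(\mu+\tau u)^{-1}u\,d\tau$.

(iii)⇒(i). On the interior, $J_N=\frac1N\sum_iD(\mu_i,\bar\mu)$. Convexity extends to the boundary by (F3). ∎

## Appendix B Proof of Theorem 6

**Step 1: Derivatives of $F_0$.** The gradient of $h_0$ is constant on each normal cone. It jumps by $\ell_ke_k$ when the ray $\mathbb R_+\nu_k$ is crossed in the direction $e_k$. Convolving the distributional Hessian of $h_0$ with $g$ gives
$$H=\sum_k\ell_ke_ke_k^\top\int_0^\infty g(x-r\nu_k)\,dr=\sum_k\omega_ke_ke_k^\top.$$
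Let $\lambda_k=(\varphi/\Phi)(\langle\nu_k,x\rangle)$. The definition of $\omega_k$ and the formulas for the truncated normal law give
$$\omega_k\lambda_k=\ell_kg,\qquad m_k=\langle\nu_k,x\rangle+\lambda_k,\qquad\sigma_k^2=1-\lambda_km_k.$$
Since $\nabla\lambda_k=-\lambda_km_k\nu_k$, we obtain
$$z_k:=\nabla\log\omega_k=-x+m_k\nu_k,$$
$$\nabla^2\log\omega_k=-e_ke_k^\top-\lambda_km_k\nu_k\nu_k^\top=-\sigma_k^2e_ke_k^\top-\lambda_km_kI.$$
Set $a_k^{vw}=\langle e_k,v\rangle\langle z_k,w\rangle$. Differentiating $H$ once and twice yields $T_{vw}=\sum_k\omega_ka_k^{vw}e_k$ and
$$\partial_v^2\partial_w^2F_0=\sum_k\omega_k(a_k^{vw})^2-\sum_k\omega_k\sigma_k^2\langle e_k,v\rangle^2\langle e_k,w\rangle^2-g\,|w|^2\,v^\top Bv.\tag{6}$$

**Step 2: A projection identity.** This is the step that uses the number of edges. Equip $\mathbb R^3$ with the inner product $\sum_k\omega_ka_kb_k$. Since $\sum_k\ell_ke_k=0$, the plane $\{(\langle e_k,u\rangle)_k:u\in\mathbb R^2\}$ has normal vector $(\ell_k/\omega_k)_k$. Since also $\sum_k\ell_k\nu_k=0$, the squared length of this vector is
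$$\sum_k\frac{\ell_k^2}{\omega_k}=\frac1g\sum_k\ell_k\lambda_k=\frac1g\sum_k\ell_km_k=\frac{\operatorname{tr}B}g.$$
The projection of $b\in\mathbb R^3$ onto the plane corresponds to $u=H^{-1}\sum_k\omega_kb_ke_k$. Taking its inner product with $a\in\mathbb R^3$ gives
$$\Big(\sum_k\omega_ka_ke_k\Big)^{\!\top}H^{-1}\Big(\sum_k\omega_kb_ke_k\Big)=\sum_k\omega_ka_kb_k-\frac g{\operatorname{tr}B}\Big(\sum_k\ell_ka_k\Big)\Big(\sum_k\ell_kb_k\Big).\tag{7}$$

**Step 3: Symmetry of third derivatives.** Let $w^\perp$ be the quarter-turn of $w$ for which $\langle\nu_k,w\rangle=\langle e_k,w^\perp\rangle$. Using $\sum_k\ell_ke_k=0$ again,
$$L_{vw}:=\sum_k\ell_ka_k^{vw}=v^\top Bw^\perp.$$
This bilinear form has determinant $\det B$, so $L_{vv}L_{ww}-L_{vw}L_{wv}=\det B\,\det(v,w)^2$. Moreover $a_k^{vv}a_k^{ww}=a_k^{vw}a_k^{wv}$. Two applications of (7) therefore give
$$T_{vv}^\top H^{-1}T_{ww}=T_{vw}^\top H^{-1}T_{wv}-\frac g{\operatorname{tr}B}\det B\,\det(v,w)^2.$$
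We now replace $T_{wv}$ by the equal vector $T_{vw}$ and apply (7) with $a=b=a^{vw}$:
$$T_{vv}^\top H^{-1}T_{ww}=\sum_k\omega_k(a_k^{vw})^2-\frac g{\operatorname{tr}B}\Big[(v^\top Bw^\perp)^2+\det B\,\det(v,w)^2\Big].\tag{8}$$

**Step 4: Conclusion.** The Cayley–Hamilton identity reads $(\operatorname{tr}B)B=B^2+(\det B)I$. Hence
$$\begin{aligned}(\operatorname{tr}B)\,|w|^2\,v^\top Bv&=|Bv|^2|w|^2+\det B\,|v|^2|w|^2\\&=(v^\top Bw)^2+(v^\top Bw^\perp)^2+\det B\,\big(\langle v,w\rangle^2+\det(v,w)^2\big).\end{aligned}$$
Subtracting (6) from (8) and inserting this identity gives (5).

If (5) vanishes for non-zero $v$ and $w$, then each $e_k$ is orthogonal to $v$ or to $w$. This is impossible for three pairwise non-parallel directions. ∎

## Appendix C Proof of Theorem 7

**Proof strategy.** We pass to a tetrahedral face and send the probability of a suitable vertex to zero. After subtracting a linear term and rescaling, the corresponding $A_j$ has an explicit limit. Concavity of $A_j$ would then force one of three functions on the opposite triangle to be concave, and none of them is.

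### C.1 Two lemmas

**Lemma 9.** *Let $U\subset\mathbb R^m$ be open and convex, and let $G:U\to\mathbb R$ be continuous. Let $G_r$ be concave functions on convex subsets of $\mathbb R^m$. Suppose that each $u\in U$ is the limit, as $r\to\infty$, of points $u_r$ such that $G_r(u_r)\to G(u)$. Then $G$ is concave.*

*Proof.* Take affinely independent points $u^0,\dots,u^m\in U$ and a convex combination $u=\sum_i\alpha_iu^i$ with all $\alpha_i>0$. The barycentric coordinates of $u_r$ with respect to the points $u_r^i$ tend to $\alpha$, so they are eventually positive. Jensen's inequality for $G_r$ gives $G(u)\ge\sum_i\alpha_iG(u^i)$ in the limit. By continuity this also holds when only two weights are non-zero. ∎

Consider a triangle $y_1y_2y_3$ in a Euclidean plane $E$, with normal cones $K_1,K_2,K_3$. Let $e$ be a unit vector along $y_1y_2$, and let $\nu$ be the outer unit normal of that edge. Set $\tilde p_j(x)=\mathbb P(x+Z\in K_j)$, where $Z$ is standard Gaussian in $E$. By (F1), $\tilde p$ is a diffeomorphism from $E$ onto the open probability triangle.

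**Lemma 10.** *None of the functions*
$$f_1(x)=\exp(-|x|^2/2),\qquad f_2(x)=\varphi(\langle e,x\rangle)\,\Phi(\langle\nu,x\rangle),\qquad f_3(x)=\varphi(\langle e,x\rangle)$$
*is concave as a function of $\tilde p(x)$.*

*Proof.* Suppose that $f\in\{f_1,f_2\}$ is concave. The point $\tilde p$ is a convex combination of the barycenter, with weight $3\min_j\tilde p_j$, and a boundary point. By (F3), the ratio $f/\min_j\tilde p_j$ is therefore bounded below by a positive constant.

Let $2\vartheta<\pi$ be the opening angle of $K_3$, and let $a$ be its unit bisector. Each cone $K_j$ contains a boundary ray of $K_3$, so it lies within distance $R\sin\vartheta$ of $Ra$. A convex cone is closed under addition, so $K_j$ contains a unit disc within distance $R\sin\vartheta+O(1)$ of $Ra$. Thus, as $R\to\infty$,
$$\min_j\tilde p_j(Ra)\ge\exp\big(-\tfrac12R^2\sin^2\vartheta-O(R)\big).$$
On the other hand, $\Phi(z)\le\exp(-z^2/2)$ for $z\le0$. Both $f_1$ and $f_2$ are therefore at most $\exp(-\frac12\operatorname{dist}(x,\mathbb R_+\nu)^2)$. As $\nu\notin K_3$, the angle between $a$ and $\nu$ exceeds $\vartheta$, so $\operatorname{dist}(a,\mathbb R_+\nu)>\sin\vartheta$. Hence $f/\min_j\tilde p_j\to0$ along $Ra$, a contradiction.

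If $f_3$ were concave, it would have a limit at the vertex $(0,0,1)$ by (F3). Since $-\nu\in\operatorname{int}K_3$, we have $\tilde p(\zeta e-R\nu)\to(0,0,1)$ for every fixed $\zeta\in\mathbb R$. Along this path $f_3$ equals $\varphi(\zeta)$, which depends on $\zeta$. ∎

### C.2 Proof of the theorem

Suppose that all the functions $A_j$ are concave.

**Step 1: Reduction to a tetrahedron.** Each $A_j$ is non-negative, so (F3) extends it to a continuous concave function on $\Delta$. Fix $s_1,\dots,s_4$ and send the other scores to $-\infty$. By (F2), for $j\le4$, both $p_j$ and $\partial p_j/\partial s_j$ tend to their counterparts for the tetrahedron $y_1y_2y_3y_4$. The functions $A_j$ of that tetrahedron are thus restrictions of concave functions. We may assume $n=4$ and $d=3$.

**Step 2: Choice of the rare vertex.** Label the vertices so that $y_1y_2$ is a longest edge and $|y_4-y_1|\le|y_3-y_1|$. Let $o$ be the point of the triangle $y_1y_2y_3$ nearest to $y_4$. It satisfies $\langle y_4-o,y_j-o\rangle\le0$, and hence $|y_4-y_j|>|o-y_j|$, for $j\le3$.

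The point $o$ is not a vertex. Indeed, $o=y_1$ or $o=y_2$ would produce an edge longer than $y_1y_2$, and $o=y_3$ would give $|y_4-y_1|>|y_3-y_1|$.

Write $o=\sum_{j\le3}\alpha_jy_j$ in barycentric coordinates. After relabelling the triangle, the positive weights are $\alpha_1,\dots,\alpha_k$, with $k\in\{2,3\}$. Rescaling the tetrahedron only multiplies each $A_j$ by a constant, so we take $|y_4-o|=1$. For $j\le3$, set
$$b_j=y_4-y_j,\qquad b=y_4-o=\sum_j\alpha_jb_j,\qquad\beta_j=\langle b,b_j\rangle-1=\langle b,o-y_j\rangle\ge0.$$
Since $\sum_j\alpha_j\beta_j=0$, we have $\beta_j=0$ for $j\le k$.

**Step 3: Asymptotics of the rare probability.** Let $E$ be the direction plane of the triangle. Fix $x\in E$ and use the scores
$$s_j=\langle x,y_j-o\rangle\quad(j\le3),\qquad s_4=-R.$$
Write $s=(s_1,s_2,s_3)$, so that $\langle\alpha,s\rangle=0$. Let $\rho$ be the density of the non-degenerate Gaussian vector $(\langle b_j,Z\rangle)_{j\le3}$.

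Decision 4 wins when $\langle b_j,Z\rangle\ge R+s_j$ for all $j\le3$. Substitute $Z=z+Rb$ and $u_j=\langle b_j,z\rangle-s_j$. Since $\langle b,z\rangle=\langle\alpha,u\rangle$, we get
$$p_4=e^{-R^2/2}\int_{u\ge-R\beta}e^{-R\langle\alpha,u\rangle}\rho(s+u)\,du=e^{-R^2/2}R^{-k}I_R(x),$$
where
$$I_R(x)=\begin{cases}\displaystyle\int_{\mathbb R_+^3}e^{-\langle\alpha,\zeta\rangle}\rho(s+\zeta/R)\,d\zeta&\text{if }k=3,\\[3mm]\displaystyle\int_{\mathbb R_+^2}\int_{-R\beta_3}^\infty e^{-\alpha_1\zeta_1-\alpha_2\zeta_2}\rho\big(s+(\zeta/R,u_3)\big)\,du_3\,d\zeta&\text{if }k=2.\end{cases}$$
Both $\rho$ and $\nabla\rho$ have Gaussian decay. By dominated convergence, $I_R(x)$ tends to a limit $f(x)>0$. Differentiating the integrand in $R$ contributes $O(R^{-2})$, and the moving endpoint contributes an exponentially small term if $\beta_3>0$. Therefore $\partial_RI_R(x)=O(R^{-2})$ for fixed $x$, and
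$$A_4=-\partial_Rp_4=p_4\Big(R+\frac kR+O(R^{-2})\Big).\tag{9}$$

We identify $f$ using the fact that $\rho(s+u)$ is proportional to $\exp(-|z|^2/2)$. When $\beta=0$ we have $b\perp E$. In that case, on the plane $\langle\alpha,u\rangle=0$, the point $z$ lies in $E$ and $u_j=\langle o-y_j,z+x\rangle$.

- If $k=3$, then $\beta=0$ and $u=0$ corresponds to $z=-x$. So $f$ is a multiple of $f_1$.
- If $k=2$ and $\beta_3=0$, the half-line $\{u_1=u_2=0,\ u_3\ge0\}$ corresponds to $z\in-x+\mathbb R_+\nu$. So $f$ is a multiple of $f_2$.
- If $k=2$ and $\beta_3>0$, the integral runs over the whole line $\{u_1=u_2=0\}$. This line is given by $\langle b,z\rangle=0$ and $\langle e,z+x\rangle=0$. Since $b\perp e$, its distance to the origin is $|\langle e,x\rangle|$. So $f$ is a multiple of $f_3$.

**Step 4: Passing to the limit.** Let $\pi_r=e^{-r^2/2}r^{-k}$. In the affine coordinates $(p_1,p_2,p_4/\pi_r)$, the function
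$$G_r=\frac r{\pi_r}\Big[A_4(p)-\Big(r+\frac kr\Big)p_4\Big]$$
is concave. Fix $x\in E$ and $\xi>0$. Put $\tau=\log(f(x)/\xi)$ and take $R=r+\tau/r$ in Step 3. As $r\to\infty$,
$$(p_1,p_2)\to(\tilde p_1(x),\tilde p_2(x)),\qquad p_4/\pi_r\to e^{-\tau}f(x)=\xi.$$
By (9), the value of $G_r$ at this point is
$$\frac{p_4}{\pi_r}\big(\tau+O(1/r)\big)\longrightarrow\xi\log\frac{f(x)}\xi.$$
By Lemma 9, $\xi\log(f/\xi)$ is jointly concave in $(\tilde p,\xi)$. Partial maximization preserves concavity, so
$$f=\max_{\xi>0}\big\{\xi\log(f/\xi)+\xi\big\}$$
is concave in $\tilde p$. This contradicts Lemma 10. ∎

## Appendix D Proofs for Section 2.2

By (3), $x^{(t+1)}$ minimizes the convex function
$$x\mapsto F_0(x)-\bar F(x^{(t)})-\langle\nabla\bar F(x^{(t)}),x-x^{(t)}\rangle.$$
This function majorizes $S$ and equals it at $x^{(t)}$. Hence
$$S(x)\le S(x^{(t)})\quad\text{for every }x\text{ in the segment }[x^{(t)},x^{(t+1)}].\tag{10}$$

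### D.1 Proof of Theorem 2

**Proof strategy.** Non-convexity first gives a stationary point with a direction of negative curvature. We mix in other scenarios until the Hessian becomes positive semidefinite and singular, and use a cubic term to create a lower point. A small perturbation then gives a non-global local minimum. The second part follows from a connectedness argument.

Let $\mathcal K$ be the set of finite non-negative combinations of the functions $F_0-F_c$, and let $\overline{\mathcal K}$ be its closure in $C^\infty_{\rm loc}$. A combination with rational weights summing to one is the surrogate of a data set.

We use the following elements of $\mathcal K$. If $c$ equals $0$ at $y$ and $L>0$ elsewhere, then $h_0-h_c=\min\{L,h_0-\langle\cdot,y\rangle\}$. For $q\in\Delta$, the function
$$\Psi_{q,L}(x)=\sum_yq_y\,\mathbb E\min\big\{L,\ h_0(x+Z)-\langle x+Z,y\rangle\big\}$$
therefore belongs to $\mathcal K$. As $L\to\infty$ it increases to $\Psi_q=F_0-\langle\cdot,Yq\rangle$. By (F2),
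$$F_0-\langle\cdot,\mu\rangle\in\overline{\mathcal K}\quad\text{for all }\mu\in\mathcal C.\tag{11}$$

**Step 1: Negative curvature.** We find a point $x_0$ and a function $S_-\in\overline{\mathcal K}$ with $\nabla S_-(x_0)=0$ and $\nabla^2S_-(x_0)\not\succeq0$.

Suppose first that $\mathcal C$ is a simplex. By Theorem 7 and continuity, $M$ is not midpoint-concave. So there are points $x_0,x',x''$ with
$$\nabla F_0(x_0)=\tfrac12\big(\nabla F_0(x')+\nabla F_0(x'')\big),\qquad\nabla^2F_0(x_0)\not\succeq\tfrac12\big(\nabla^2F_0(x')+\nabla^2F_0(x'')\big).$$
By (F2), we can take $S_-(x)=F_0(x)-\frac12F_0(x-x_0+x')-\frac12F_0(x-x_0+x'')$.

Suppose now that $\mathcal C$ is not a simplex. For $u\in\mathbb R^{\mathcal Y}$, the function $R_u(x)=\langle u,p(Y^\top x)\rangle$ is the limit of $(F_0-F_{\eta u})/\eta$ as $\eta\downarrow0$. It lies in $\overline{\mathcal K}$ by (F2). Choose a vector $u$ that is not the restriction of an affine function.

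Along a ray interior to the normal cone at $y$, we have $\nabla F_0\to y$ and $R_u\to u_y$. So $R_u\circ\nabla\Omega$ is not affine, and its Hessian is non-zero at some point $\mu_0=\nabla F_0(x_0)$. Replacing $u$ by $u-Y^\top a$ subtracts $\langle a,\mu\rangle$ from this function, so we may assume that its gradient vanishes at $\mu_0$. Then $x_0$ is a critical point of $R_u$ with non-zero Hessian. One of $R_u$ and $R_{-u}$ serves as $S_-$.

**Step 2: The derivatives at $x_0$ can be varied freely.** Write $j(S)=(\nabla S,\nabla^2S,\nabla^3S)(x_0)$, a triple of symmetric tensors. We claim that the convex cone $\mathcal A=j(\mathcal K)$ has non-empty interior.

Otherwise there is a non-zero polynomial $Q$ with $Q(\partial)(F_0-F_c)(x_0)=0$ for all $c$. Replacing $c$ by $c+Y^\top a$ shows that $Q(\partial)F_c$ is constant on $\mathbb R^d$. Let $c$ vanish on affinely independent vertices $y_0,\dots,y_d$ and tend to $+\infty$ on the others. By (F2), $Q(\partial)\tilde F$ is constant, where $\tilde F$ is the perturbed maximum over this simplex.

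The probability that $y_0$ wins in this simplex is a barycentric coordinate of $\nabla\tilde F$. It is also the distribution function of a non-degenerate Gaussian vector, in the linear coordinates $\langle y_0-y_i,x\rangle$ for $1\le i\le d$. Differentiating once in each coordinate shows that some derivative of $\tilde F$ of order $d+1$ is a Gaussian function. This function is annihilated by $Q(\partial)$, and its Fourier transform never vanishes. Hence $Q=0$, a contradiction.

**Step 3: A non-global local minimum.** Take $(a,H^\circ,T^\circ)\in\operatorname{int}\mathcal A$. For small $\eta>0$, the point $\mu=\nabla F_0(x_0)+\eta a$ lies in $\mathcal C$. Since $\mathcal A$ is a convex cone, $\operatorname{int}\mathcal A+\operatorname{cl}\mathcal A\subset\operatorname{int}\mathcal A$. By (11),
$$\eta\,(a,H^\circ,T^\circ)+j\big(F_0-\langle\cdot,\mu\rangle\big)\in\operatorname{int}\mathcal A.$$
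This triple equals $j(S_+)$ for some $S_+\in\mathcal K$. We have $\nabla S_+(x_0)=0$ and, for small $\eta$, $\nabla^2S_+(x_0)\succ0$.

Along the segment from $j(S_+)$ to $j(S_-)$, the least eigenvalue of the Hessian changes sign. Hence the open segment contains a triple $(0,H_*,T_*)$ with $H_*\succeq0$ and $H_*v=0$ for some $v\ne0$. This triple lies in $\operatorname{int}\mathcal A$ (Rockafellar, 1970, Theorem 6.1). We can therefore change $T_*$ slightly so that $T_*(v,v,v)\ne0$, and realize the result by some $S_*\in\mathcal K$. Then
$$S_*(x_0+\tau v)=S_*(x_0)+\tfrac16\tau^3T_*(v,v,v)+O(\tau^4),$$
so $S_*(x_1)<S_*(x_0)$ for some $x_1$. For small $\eta'>0$, the function $S^\dagger=S_*+\eta'S_+\in\mathcal K$ satisfies
$$\nabla S^\dagger(x_0)=0,\qquad\nabla^2S^\dagger(x_0)\succ0,\qquad S^\dagger(x_1)<S^\dagger(x_0).\tag{12}$$
We rescale it so that its weights sum to one.

**Step 4: Proof of the first part.** A non-degenerate local minimizer persists under small perturbations in $C^2_{\rm loc}$, and so does the strict inequality in (12). We first make the weights rational, which gives a data set. By (F2), all nearby data sets of the same size also have such a minimizer.

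By (3), the minimizer is a fixed point of the iteration, with Jacobian $(\nabla^2F_0)^{-1}\nabla^2\bar F$. At that point $0\prec\nabla^2\bar F\prec\nabla^2F_0$, so all eigenvalues lie in $(0,1)$. The fixed point is therefore attracting.

**Step 5: A path of data sets.** For an open ball $\mathcal B$ centered at $x_0$, consider the conditions
$$\text{(a) }S(x_0)<\min_{\partial\mathcal B}S,\qquad\text{(b) }\inf S<\min_{\overline{\mathcal B}}S,\qquad\text{(c) }S(x_0)<\inf_{\mathbb R^d\setminus\mathcal B}S.$$
Each is stable under small uniform perturbations of $S$. By (12), we can fix $\mathcal B$ so that $S^\dagger$ satisfies (a) and (b).

Let $q=p(Y^\top x_0)$. All its entries are positive, and $x_0$ is the unique minimizer of $\Psi_q$. Choose $L_0$ with $L_0\min_yq_y>\Psi_q(x_0)+1$. Since $\mathcal C$ is full-dimensional, $\max_y\{h_0(z)-\langle z,y\rangle\}\to\infty$ as $|z|\to\infty$. Hence there is a compact set outside which $\Psi_{q,L}\ge\Psi_{q,L_0}>\Psi_q(x_0)+1$ for all $L\ge L_0$. On that compact set, $\Psi_{q,L}\to\Psi_q$ uniformly. So $\Psi_{q,L}$ satisfies (c), and hence (a), for large $L$.

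Each $F_0-F_c$ is bounded, so these conditions survive a rational approximation of the weights. We obtain two data sets of equal size. The first satisfies (a) and (b), and the second satisfies (a) and (c). All convex combinations of their surrogates satisfy (a) with a common positive margin.

Take $m$ copies of the first data set. Deform them into copies of the second by linear interpolation of the costs, one copy at a time. By (F2), the surrogate stays within $O(1/m)$, uniformly, of a convex combination of the two surrogates. For large $m$, this gives a continuous path of data sets of fixed size, with surrogates $S_\lambda$ for $\lambda\in[0,1]$. Condition (a) holds throughout, (b) holds at $\lambda=0$, and (c) holds at $\lambda=1$.

**Step 6: Proof of the second part.** Suppose that $S_\lambda(x_\lambda^{(t)})\to\inf S_\lambda$ for every $\lambda$. By (a), each run then has an iterate with
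$$S_\lambda(x_\lambda^{(t)})<\min_{\partial\mathcal B}S_\lambda.$$
Let $U$ be the set of $\lambda$ for which some such iterate lies in $\mathcal B$. Let $V$ be the set of $\lambda$ for which some such iterate lies outside $\overline{\mathcal B}$. These sets cover $[0,1]$. They are relatively open, because each iterate is continuous in $\lambda$.

By (10), after such an iterate the segments joining successive iterates never meet $\partial\mathcal B$. The run therefore stays on one side of $\partial\mathcal B$, and $U\cap V=\emptyset$. Condition (b) gives $0\notin U$, and condition (c) gives $1\notin V$. Thus both sets are non-empty, which contradicts the connectedness of $[0,1]$. ∎

### D.2 Proof of Theorem 3

**Step 1: The case $n\ge4$.** The lower bound follows from the second part of Theorem 2 with $x^{(0)}=0$, from (10), and from the rescaling of Section 3.

For the upper bound, $F_0-F_c\ge\min_yc_y$ everywhere, and $F_c(0)\ge-\min_yc_y$. Thus $S(0)-\inf S\le F_0(0)=W(\mathcal Y)$, and (10) concludes.

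**Step 2: The upper bound for $n\le3$.** Here $\mathcal C$ is a simplex. Up to constants that only shift $S$, we have $c_i=Y^\top a_i$ for some $a_i\in\mathbb R^d$. For $\boldsymbol\mu\in\mathcal C^N$ with mean $\bar\mu$, let
$$\Lambda(\boldsymbol\mu)=\frac1N\sum_i\langle a_i,\mu_i\rangle+J_N(\boldsymbol\mu).$$
This function is convex by Theorem 1, and linear if $N=1$. Since $D(\bar\mu,\nabla F_0(x))=\Omega(\bar\mu)+F_0(x)-\langle x,\bar\mu\rangle$, conjugacy gives
$$S(x)=\min_{\boldsymbol\mu\in\mathcal C^N}\big\{\Lambda(\boldsymbol\mu)+D(\bar\mu,\nabla F_0(x))\big\}.\tag{13}$$
In particular $\inf\Lambda\le\inf S$.

Write $\mu^{(t)}=\nabla F_0(x^{(t)})$. For $x=x^{(t)}$, the minimum in (13) is attained at $\boldsymbol\mu^+=(\nabla F_0(x^{(t)}-a_i))_i$, whose mean is $\mu^{(t+1)}$. Each block of $\nabla\Lambda(\boldsymbol\mu^+)$ equals $(x^{(t)}-x^{(t+1)})/N$. By convexity and the three-point identity, every $\boldsymbol\mu\in\mathcal C^N$ satisfies
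$$\begin{aligned}S(x^{(t)})&=\Lambda(\boldsymbol\mu^+)+D(\mu^{(t+1)},\mu^{(t)})\\&\le\Lambda(\boldsymbol\mu)+\langle x^{(t+1)}-x^{(t)},\bar\mu-\mu^{(t+1)}\rangle+D(\mu^{(t+1)},\mu^{(t)})\\&=\Lambda(\boldsymbol\mu)+D(\bar\mu,\mu^{(t)})-D(\bar\mu,\mu^{(t+1)}).\end{aligned}$$
Summing over the first $t+1$ iterations and using (10) gives
$$S(x^{(t)})\le\Lambda(\boldsymbol\mu)+\frac{D(\bar\mu,\mu^{(0)})}{t+1}.$$
We have $\Omega\le0$ on $\mathcal C$, because $F_0(x)\ge\langle x,\mu\rangle$ for all $\mu\in\mathcal C$. Hence $D(\bar\mu,\mu^{(0)})\le F_0(x^{(0)})+h_0(-x^{(0)})$. Minimizing over $\boldsymbol\mu$ yields
$$S(x^{(t)})-\inf S\le\frac{F_0(x^{(0)})+h_0(-x^{(0)})}{t+1}.$$
This proves convergence from every starting point. For $x^{(0)}=0$ the numerator is $W(\mathcal Y)$.

**Step 3: The lower bound for $n\le3$.** Fix a unit vector $u$ and an iteration $t$. Use the single scenario $c=-Y^\top u/(t+1)$. Then $S(x)=F_0(x)-F_0(x+u/(t+1))$, and (3) gives $x^{(t)}=tu/(t+1)$. By convexity of $F_0$,
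$$S(x^{(t)})\ge-\frac{\langle\nabla F_0(u),u\rangle}{t+1},\qquad S(2u)\le-\frac{\langle\nabla F_0(2u),u\rangle}{t+1}.$$
The bound holds with $\delta(\mathcal Y)=\langle\nabla F_0(2u)-\nabla F_0(u),u\rangle$, which is positive by (F1). ∎
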